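\documentclass[conference,onecolumn]{IEEEtran}
\usepackage{amsmath,amssymb,amsthm}
\newtheorem{theorem}{Theorem}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{assumption}{Assumption}
\newtheorem{definition}{Definition}
\newtheorem{remark}{Remark}
\newcommand{\cP}{\mathcal P}
\newcommand{\cQ}{\mathcal Q}
\newcommand{\cT}{\mathcal T}
\newcommand{\cU}{\mathcal U}
\newcommand{\cV}{\mathcal V}
\newcommand{\cB}{\mathcal B}
\newcommand{\cR}{\mathcal R}
\newcommand{\cK}{\mathcal K}
\newcommand{\EE}{\mathbb E}
\newcommand{\PP}{\mathbb P}
\newcommand{\tr}{\operatorname{tr}}
\newcommand{\ip}[2]{\langle #1,#2\rangle}

\begin{document}
\title{Sample Complexity of Constrained Matrix Completion\\ below the Coupon-Collector Bound}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
In this paper, we study how many random entries nuclear norm minimization needs to complete a low-rank matrix that also satisfies known linear equations, as in physics-based state estimation for distribution grids. For an $n_1\times n_2$ matrix with $n_1\ge n_2$, rank $r$ and coherence $\mu_0$, the optimal sample size without constraints has order $\mu_0rn_1\log n_1$. The constrained guarantee of Comden, Colombino, Bernstein and Liu never falls below $n_1\log n_1$. We prove that, for arbitrary fixed constraints, $O(\mu_0r\bar n\log((r+d)/\delta))$ samples suffice with probability $1-\delta$. Here $d$ counts the degrees of freedom that the constraints leave uncovered, and $\bar n\le n_1$ is an effective size that they determine. The ambient dimensions do not appear. For $d\ge1$ and $d/\delta\ge r$, no estimator achieves a better order in the worst case. We also give a sharp condition under which no samples are needed. Finally, we show that $h$ generic constraints lower the sample complexity to order $\mu_0rn_1\log(rn_1/h)$, so constraints numbering any fixed fraction of the degrees of freedom remove the logarithm.
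\end{abstract}

\section{Introduction}
A distribution network usually has too few meters for its state to be found by least squares. Donti et al.\ \cite{donti} proposed to arrange the state in a matrix, which is close to low rank, and to fill in the missing values by nuclear norm minimization subject to linearized power-flow equations. Meters are costly and the equations are free, so an operator would like to know how many measurements the equations can replace.

Comden et al.\ \cite{comden} formulated this as a sample complexity question for matrix completion with linear equality constraints. They introduced two numbers, $\mu_{\cQ^\perp}$ and $\nu_{\cQ^\perp}$, that describe what the constraints fail to reveal. Their theorem asks for order $n_1\log n_1$ samples when both numbers are very small, and for at least order $\sqrt{\mu_0n_2}\,rn_1\log n_1$ when there are no constraints.

The unconstrained problem has since been settled: its sample complexity has order $\mu_0rn_1\log n_1$ \cite{hariri,yan}. Adding true constraints cannot hurt, so this is now the bound to beat. Both the factor $n_1$ and the factor $\log n_1$ come from the need to sample every row, and constraints can remove that need.

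Our contribution has two parts. First, we show how constraints reduce each of the two factors. The main theorem holds for every constraint set and needs no joint incoherence. Up to absolute constants, it contains the main theorem of \cite{comden} and the recovery guarantees of \cite{hariri,yan}. It also removes a logarithm from the bound of \cite{chen} for completion with side information. Second, we prove lower bounds for all estimators that match the main theorem and our result on generic constraints.

\section{Motivational Example}
Two small cases show the two kinds of savings. First, let the state be the $n\times n$ all-ones matrix, and let the constraints reveal all but $k\ge2$ of its rows, as if most buses were fully metered. Each remaining row must be sampled, which takes order $n\log k$ uniform samples. This suggests that the logarithm should count only what the constraints leave open.

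Second, let the columns of the state be $n_2$ voltage snapshots of a connected direct-current network with $n_1$ buses, of which only $k$ inject current. Kirchhoff's law at the other buses confines each column to a known $k$-dimensional space. If that space has bounded coherence, the problem should behave like one of size $k\times n_2$, however large $n_1$ is.

The bounds in \cite{comden,hariri,yan} capture neither effect. Theorem \ref{thm:main} gives $O(n\log k)$ samples in the first case and $O(\mu_0r(k+n_2)\log(k+n_2))$ in the second.

\section{Problem Formulation}
\paragraph{Notation}
Matrices are real and of size $n_1\times n_2$ with $n_1\ge n_2$, and $N:=n_1n_2$. For a location $\omega=(i,j)$, let $J_\omega:=\mathbf e_i\mathbf e_j^\top$. The spectral, Frobenius, nuclear and largest-entry norms are $\|\cdot\|$, $\|\cdot\|_F$, $\|\cdot\|_*$ and $\|\cdot\|_\infty$. The entrywise absolute value of $X$ is $|X|$. Orthogonal projections are written $P_{\cU}$ for spaces of vectors and $\cP_{\cT}$ for spaces of matrices. The letters $C$ and $c$ denote positive absolute constants that may change between lines.

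\subsection{Constrained Matrix Completion}
A fixed matrix $M$ of rank $r\ge1$ satisfies $h$ known equations $\ip{A^{(l)}}{M}=b^{(l)}$. We observe it on a uniformly random set $\Omega$ of $m$ locations and solve
\begin{equation}\label{eq:prob}
\min_X\ \|X\|_*\quad\text{s.t.}\quad X_\omega=M_\omega\ \ (\omega\in\Omega),\qquad \ip{A^{(l)}}{X}=b^{(l)}\ \ (1\le l\le h).
\end{equation}
We say that \eqref{eq:prob} \emph{succeeds} if $M$ is its unique solution. Let $\cQ$ be the span of the $A^{(l)}$, and abbreviate $\cP:=\cP_{\cQ^\perp}$.

\subsection{Nuclear Norm Minimization}
Let $M=\sum_{k=1}^r\sigma_ku_kv_k^\top$ be a singular value decomposition, with column space $\cU$ and row space $\cV$. Put $E:=\sum_ku_kv_k^\top$. The tangent space $\cT$ has dimension $r(n_1+n_2-r)$ and is given by
\[
\cP_{\cT^\perp}X=(I-P_\cU)X(I-P_\cV).
\]
Write $\Lambda(H):=\|\cP_{\cT^\perp}H\|_*$. Pairing $M+H$ with the sum of $E$ and the polar factor of $\cP_{\cT^\perp}H$ gives the standard inequality $\|M+H\|_*\ge\|M\|_*+\ip EH+\Lambda(H)$ \cite{cr}. Hence \eqref{eq:prob} succeeds if
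\begin{equation}\label{eq:opt}
\ip EH+\Lambda(H)>0\quad\text{for every nonzero $H\in\cQ^\perp$ that vanishes on $\Omega$.}
\end{equation}

\section{Main Result on Sample Complexity}
\subsection{Degrees of Freedom Left by the Constraints}
The coherence of a subspace $\mathcal W\subseteq\mathbb R^n$ is $\mu(\mathcal W):=(n/\dim\mathcal W)\max_i\|P_{\mathcal W}\mathbf e_i\|^2\ge1$.

\begin{assumption}\label{ass}
$\max\{\mu(\cU),\mu(\cV)\}\le\mu_0$.
\end{assumption}

The two measures of \cite{comden}, both in $[0,1]$, are
\begin{equation}\label{eq:measures}
\mu_{\cQ^\perp}:=\frac{1}{\dim\cT}\sum_\omega\|\cP_\cT\cP J_\omega\|_F^2,\qquad
\nu_{\cQ^\perp}:=\frac1r\sum_\omega(\cP E)_\omega^2 .
\end{equation}

\begin{definition}
The \emph{uncovered dimension} is $d:=\mu_{\cQ^\perp}\dim\cT=\tr(\cP\cP_\cT\cP)$. Let $\bar\cU$ and $\bar\cV$ be spanned by the columns and by the rows, respectively, of all matrices that satisfy the $h$ equations. The \emph{effective size} is
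\begin{equation}\label{eq:nbar}
\bar n:=\max\{\mu(\bar\cU)\dim\bar\cU,\ \mu(\bar\cV)\dim\bar\cV\}.
\end{equation}
\end{definition}

Write $\bar P_1,\bar P_2$ for the projections onto $\bar\cU\supseteq\cU$ and $\bar\cV\supseteq\cV$. Then $H=\bar P_1H\bar P_2$ for all $H\in\cQ^\perp$, and $r\le\bar n\le n_1$.

\subsection{High-Probability Exact Completion}
\begin{theorem}\label{thm:main}
Let $M$ satisfy Assumption \ref{ass} and any fixed set of linear equality constraints.
\begin{enumerate}
\item[(a)] If $d+r\nu_{\cQ^\perp}<1$, then \eqref{eq:prob} succeeds for every $\Omega$, including $\Omega=\emptyset$.
\item[(b)] For $0<\delta\le1/2$, Problem \eqref{eq:prob} succeeds with probability at least $1-\delta$ if
\begin{equation}\label{eq:main}
m\ \ge\ C\mu_0r\bar n\log\frac{r+d}{\delta}.
\end{equation}
\end{enumerate}
\end{theorem}

We prove this in Section \ref{sec:proof}.

\begin{corollary}\label{cor:side}
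For every constraint set, $C\mu_0r\bar n\log(\bar n/\delta)$ samples suffice with probability at least $1-\delta$.
\end{corollary}
\begin{proof}
The space $\cQ^\perp$ lies in the range of the projection $X\mapsto\bar P_1X\bar P_2$. Hence $d\le r(\dim\bar\cU+\dim\bar\cV-r)$, and $r+d\le3\bar n^2$.
\end{proof}

Without constraints, Corollary \ref{cor:side} gives the rate of \cite{hariri,yan}. When the constraints place the columns and rows in known subspaces, it improves the order $\mu_0r\bar n\log(32\bar n)\log n_1$ of \cite[Theorem 2]{chen}. It saves the factor $\log(32\bar n)$ when $\delta$ is a fixed negative power of $n_1$, and the factor $\log n_1$ when $\delta$ is constant.

\begin{remark}
Theorem \ref{thm:main} implies \cite[Theorem 1]{comden} up to a constant factor in $m$. That theorem has failure probability $6n_1^{-\beta}$, and its hypotheses imply, for some $t>0$,
\[
m+tN\ge c\beta\mu_0rn_1\log n_1,\qquad m+tN\ge16\mu_{\cQ^\perp}\mu_0tN^2,\qquad m+tN>4tN\sqrt{r\nu_{\cQ^\perp}} .
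\]
If $tN\le m$, the first inequality gives \eqref{eq:main} up to a constant. If $tN>m$, the other two give $d<1/8$ and $r\nu_{\cQ^\perp}<1/4$. In that case no samples are needed, whereas \cite{comden} still requires $2n_1\log n_1$.
\end{remark}

Theorem \ref{thm:main} allows for the worst placement of the uncovered directions. The next two results describe more favorable constraints. Replace each sum in \eqref{eq:measures} by $N$ times its largest term, and call the results $\hat\mu$ and $\hat\nu$.

\begin{theorem}\label{thm:local}
For any $M$, any fixed constraints and $0<\delta\le1/2$, Problem \eqref{eq:prob} succeeds with probability at least $1-\delta$ if
\[
m\ge C\Big((\hat\mu+\hat\nu)rn_1+\sqrt{\hat\nu rn_1n_2}\Big)\log\frac{n_1}{\delta}.
\]
\end{theorem}

The proof is in Appendix \ref{app:local}. As an example, let $M$ be the $n\times n$ all-ones matrix, and let $\mathbf 1,w_1,\dots,w_d$ be orthogonal sign vectors. Let $\cQ$ be the orthogonal complement, within $\cT$, of the matrices $w_l\mathbf 1^\top$. Then $\bar n=n$, but $\hat\mu=\mu_{\cQ^\perp}$ and $\hat\nu=0$, so $O(d\log n)$ samples suffice.

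\begin{theorem}\label{thm:generic}
Let $M$ satisfy Assumption \ref{ass}. Let the $h\ge0$ matrices $A^{(l)}$ have independent standard Gaussian entries, independent of $\Omega$. Put $L:=\log(2+rn_1/(h+1))$. If $m\ge C\mu_0rn_1L$, then \eqref{eq:prob} fails with probability at most
\[
4\exp\Big(-c\max\Big\{\frac{m}{\mu_0rn_1},\ \frac{h}{n_2L}\Big\}\Big).
\]
\end{theorem}

The proof is in Appendix \ref{app:generic}. For small $\varepsilon$, a set of $h=\varepsilon rn_1$ constraints is far too small to determine $M$. It nevertheless reduces the sample size to $O(\mu_0rn_1\log(1/\varepsilon))$.

\subsection{Proof of Theorem \ref{thm:main}}\label{sec:proof}
We prove all upper bounds in the Bernoulli model, where each location belongs to $\Omega$ independently with probability $p=m/N$. Success is preserved when $\Omega$ grows, and $m$ is a median of $|\Omega|$. Passing to uniform sampling therefore at most doubles the failure probability.

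Put $a_1:=\mu_0r/n_1$ and $a_2:=\mu_0r/n_2$, and define
\[
\cB:=\big\{X:\ \|X\|_\infty\le\sqrt{a_1a_2},\ \ \|\mathbf e_i^\top X\|\le\sqrt{a_1}\ \ \forall i,\ \ \|X\mathbf e_j\|\le\sqrt{a_2}\ \ \forall j\big\}.
\]
Assumption \ref{ass} gives $E\in\cB$. At the sample size \eqref{eq:main}, whole rows may be unobserved, so the samples alone need not support a dual certificate. The following lemma supplies an approximate one. Its spectral bound holds with probability one, and its error does not depend on the dimensions.

\begin{lemma}\label{lem:key}
There is an absolute constant $C_0$ with the following property. Let Assumption \ref{ass} hold. Let $\bar\cU\supseteq\cU$ and $\bar\cV\supseteq\cV$ be any subspaces, with projections $\bar P_1,\bar P_2$ and with $\bar n$ given by \eqref{eq:nbar}. Let $q\ge1$ be an integer with $p\ge C_0q\mu_0r\bar n/N$, and put $\eta:=C_0e^{-q/4}$. For each fixed $X\in\cB$ there are random matrices $Y,W$, depending on $\Omega$ and auxiliary randomness, such that:
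\begin{enumerate}
\item[(i)] $Y$ vanishes outside $\Omega$, and $\|Y\|_\infty\le\sqrt N/\bar n$;
\item[(ii)] $\bar P_1(X-Y-W)\bar P_2$ lies in $\cT^\perp$ and has spectral norm at most $1/4$;
\item[(iii)] $\EE|W|\in\eta\cB$ and $\EE\|W\|_F^2\le\eta^2\|X\|_F^2$.
\end{enumerate}
\end{lemma}

The proof is in Appendix \ref{app:key}. We now show that, because of the constraints, the error $W$ needs to be tested in at most $2d$ directions.

\begin{proof}[Proof of Theorem \ref{thm:main}]
(a) A nonzero $H\in\cQ^\perp$ satisfies $\|\cP_\cT H\|_F^2\le d\|H\|_F^2$. Therefore
\[
|\ip EH|=|\ip{\cP E}{H}|\le\sqrt{r\nu_{\cQ^\perp}}\,\|H\|_F<\sqrt{1-d}\,\|H\|_F\le\Lambda(H),
\]
which gives \eqref{eq:opt}.

(b) Let $\mathcal S\subseteq\cQ^\perp$ be spanned by the eigenvectors of $\cP\cP_\cT\cP$ with eigenvalue above $1/2$. Its dimension $k$ is at most $2d$. Write $H\in\cQ^\perp$ as $H_1+H_2$ with $H_1\in\mathcal S$ and $H_2\perp\mathcal S$. Then $\|\cP_\cT H\|_F^2\le\|H_1\|_F^2+\frac12\|H_2\|_F^2$, so
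\begin{equation}\label{eq:H2}
\|H_2\|_F\le\sqrt2\,\Lambda(H).
\end{equation}

Let $\cB':=\{X\in\cB:\|X\|_F\le\sqrt r\}$, and define the norm $\|F\|_\circ:=\max_{X\in\cB'}\ip XF$. It depends only on $|F|$, and its dual unit ball is $\cB'$. By Auerbach's lemma, $(\mathcal S,\|\cdot\|_\circ)$ has a basis $F_1,\dots,F_k$ of unit vectors whose coordinate functionals have norm one. By the Hahn--Banach theorem, these functionals are represented by matrices $X_1,\dots,X_k\in\cB'$. Put $X_0:=E\in\cB'$. None of these objects depends on $\Omega$.

Apply Lemma \ref{lem:key} to each $X_l$ with the same $\Omega$, and call the errors $W_l$. By (iii), $\EE|W_l|\in\eta\cB'$. Hence $\EE|\ip{W_l}{F_{l'}}|\le\eta$, and also $\EE\|W_l\|_F\le\eta\sqrt r$. The variable
\[
\Delta:=\sum_{l=0}^k\Big(\|W_l\|_F+\sum_{l'=1}^k|\ip{W_l}{F_{l'}}|\Big)
\]
thus has mean at most $(k+1)(\sqrt r+k)\eta$. By Markov's inequality, $\Delta\le1/(20\sqrt r)$ except with probability $80(r+d)^3\eta$. This probability is at most $\delta/2$ for $q=\lceil C\log((r+d)/\delta)\rceil$, a choice that \eqref{eq:main} permits.

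Assume $\Delta\le1/(20\sqrt r)$, and let $H\in\cQ^\perp$ vanish on $\Omega$. Write $H_1=\sum_lx_lF_l$ and $x_*:=\max_l|x_l|$, with $x_*=0$ if $k=0$. Since $H=\bar P_1H\bar P_2$, parts (i) and (ii) together with \eqref{eq:H2} give
\begin{equation}\label{eq:Xl}
|\ip{X_l}{H}|\le\tfrac14\Lambda(H)+\Delta\big(x_*+\sqrt2\Lambda(H)\big),\qquad 0\le l\le k.
\end{equation}
For $l\ge1$ we have $x_l=\ip{X_l}{H}-\ip{X_l}{H_2}$. Thus $x_*$ is at most the right side of \eqref{eq:Xl} plus $\sqrt{2r}\Lambda(H)$, and rearranging gives $x_*\le2\sqrt r\Lambda(H)$. Substituting this into \eqref{eq:Xl} with $l=0$ gives $|\ip EH|\le\Lambda(H)/2$. If $\Lambda(H)=0$, then $H_1=H_2=0$. This proves \eqref{eq:opt}.
\end{proof}

\section{Performance Evaluation}
We evaluate the guarantees analytically, against the best that any estimator can do. An estimator sees the constraints and the sampled entries. It may be randomized and may know all the parameters.

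\begin{theorem}\label{thm:lower}
Let $\mu,r,\bar n$ be positive integers such that $\mu r\ge2$, $\mu r$ divides $\bar n$ and $n_2$, and $\bar n$ divides $n_1$. Let $m\le N/4$.
\begin{enumerate}
\item[(a)] For each integer $1\le d\le r\bar n$, there are constraints of effective size $\bar n$ and a family of rank-$r$ matrices satisfying them, each with coherence at most $2\mu$ and uncovered dimension $d$, for which the following holds. If $0<\delta\le1/2$ and
\[
m\le\tfrac14\mu r\bar n\log\frac{d}{2\delta},
\]
then every estimator fails with probability at least $\delta$ on some member. For $d=1$, the value of $\nu_{\cQ^\perp}$ can be made arbitrarily small on the family.
\item[(b)] Take any $h$ constraint matrices, fixed or random, chosen independently of the unknown matrix. If
\[
m\le\tfrac14\mu rn_1\log\frac{rn_1}{8(h+1)},
\]
then every estimator fails with probability at least $1/2$ on some rank-$r$ matrix of coherence at most $2\mu$.
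\end{enumerate}
\end{theorem}

The proof is in Appendix \ref{app:lower}. For parameters as in this theorem, there are three consequences.

First, if $d\ge1$, $\delta\le1/4$ and $d/\delta\ge r$, the worst-case sample complexity has order
\[
\min\{N,\ \mu_0r\bar n\log(d/\delta)\},
\]
and \eqref{eq:prob} attains it. The condition $d/\delta\ge r$ holds whenever $\mu_{\cQ^\perp}\ge1/n_1$ or $\delta\le1/n_1$.

Second, the threshold $1$ in Theorem \ref{thm:main}(a) cannot be raised. Below it no sample is needed, while arbitrarily close above it order $\mu_0r\bar n$ samples can be necessary.

Third, for $h+1\le rn_1/16$, no choice of $h$ constraint matrices improves on the order of the sample size in Theorem \ref{thm:generic}.

\section{Related Work}
Exact completion by nuclear norm minimization was established in \cite{cr}. Cand\`es and Tao \cite{ct} proved the lower bound of order $\mu_0rn_1\log n_1$, and Theorem \ref{thm:lower} adapts their block construction. Gross \cite{gross} introduced the golfing scheme, which Recht \cite{recht} applied to entry sampling. Chen \cite{chen} removed joint incoherence by tracking row and column norms, and our set $\cB$ comes from that idea. Ding and Chen \cite{dc} reduced the excess factor to $\log(2\mu_0r)$. Hariri \cite{hariri} eliminated it with trace moments, and Yan et al.\ \cite{yan} did so with U-statistics.

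The closest work on general constraints is \cite{comden}, from which we take the model and the measures \eqref{eq:measures}. Known row and column subspaces are studied in \cite{xjz,chen}, and with noise and inexact subspaces in \cite{ym}. Golfing inside a constraint subspace, as in our proof of Theorem \ref{thm:local}, was used for Hankel matrices in \cite{cc}.

Golfing with batch sizes that vary between rounds appears in \cite{gross,hl}. Our scheme gives every entry its own rate, chosen from the current residual. The spectral bound uses a resolvent barrier in the style of Batson, Spielman and Srivastava \cite{bss}. Removing a few rows and columns to control the norm of a sparse random matrix is a known device \cite{kmo,jss}; here it is done online for a martingale. Lemma \ref{lem:cosh} is an argument of Pinelis \cite{pinelis}. The Gaussian width method behind Theorem \ref{thm:generic} follows \cite{gordon,crpw}.

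\section{Conclusion}
Linear constraints lower the sample complexity of matrix completion in two ways. They replace the matrix size by an effective size, and they replace the argument of the logarithm by $r+d$. Nuclear norm minimization obtains both gains without knowing these quantities.

Three questions remain. First, our bounds do not match when $d/\delta$ is smaller than every fixed power of $r$, or when $d<1\le d+r\nu_{\cQ^\perp}$. Second, we do not claim that Theorem \ref{thm:local} is optimal. Third, the constants are large and the model is noiseless and exactly low rank, so use on real feeders calls for a stability analysis.

\appendix
\subsection{Auxiliary Lemmas}
The following published results are used only for Theorems \ref{thm:local} and \ref{thm:generic}. Here $G$ is a standard Gaussian $n_1\times n_2$ matrix, and $t>0$.

\begin{lemma}\label{lem:known}
\begin{enumerate}
\item[(a)] \cite{tropp} Let $Z_s$ be finitely many $n_1\times n_2$ martingale differences with $\|Z_s\|\le R$. If $\sum_s\EE_{s-1}Z_sZ_s^\top$ and $\sum_s\EE_{s-1}Z_s^\top Z_s$ always have norm at most $v$, then $\PP(\|\sum_sZ_s\|\ge t)\le(n_1+n_2)\exp(-\frac{t^2/2}{v+Rt/3})$.
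\item[(b)] \cite{gordon,crpw} Let $\cK\neq\{0\}$ be a closed convex cone, and let $w:=\EE\sup\{\ip GH:H\in\cK,\|H\|_F=1\}<h/\sqrt{h+1}$. If $\cQ$ is spanned by $h$ independent copies of $G$, then $\PP(\cK\cap\cQ^\perp\ne\{0\})\le\exp(-\frac12(h/\sqrt{h+1}-w)^2)$.
\item[(c)] \cite{ds} $\PP(\|G\|>\sqrt{n_1}+\sqrt{n_2}+t)\le e^{-t^2/2}$.
\item[(d)] \cite[Theorem 6.10]{blm} A convex $b$-Lipschitz function $F$ of independent $[0,1]$-valued variables satisfies $\PP(F>\EE F+t)\le e^{-t^2/(2b^2)}$.
\end{enumerate}
\end{lemma}

\begin{lemma}\label{lem:cosh}
Let $w_s$ be finitely many martingale differences in a Euclidean space. Suppose that always $\|w_s\|\le1/2$ and $\sum_s\EE_{s-1}\|w_s\|^2\le v$. Then $\EE\cosh\|\sum_sw_s\|\le e^v$.
\end{lemma}
\begin{proof}
The Hessian of $f(z)=\cosh\|z\|$ is at most $f(z)I$, and $f(z+w)\le e^{\|w\|}f(z)$. For $\|w\|\le1/2$, Taylor's formula gives $f(z+w)\le f(z)(1+\|w\|^2)+\ip{\nabla f(z)}{w}$. Hence $f(\sum_{s\le j}w_s)\exp(-\sum_{s\le j}\EE_{s-1}\|w_s\|^2)$ is a supermartingale.
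\end{proof}

\emph{Golfing with entrywise rates.} Fix $K:=10^5$, a linear operator $\cR$ on matrices, and $\kappa>0$. Fix at most three partitions of the locations into \emph{blocks}, one of which is the partition into singletons. Each partition has a positive radius. We write $\rho_g$ for the radius that applies to block $g$, and $\rho_0$ for that of the singletons. The vector of entries of $X$ in $g$ is $X_g$.

Assume that each partition has a nonnegative matrix $\Theta$, indexed by its blocks and with row and column sums at most one, such that
\begin{equation}\label{eq:hyp}
\|(\cR J_\omega)_g\|^2\le\kappa\Theta_{gg'},\qquad \rho_0\|(\cR J_\omega)_g\|\le\kappa\rho_g
\end{equation}
for all of its blocks $g,g'$ and all $\omega\in g'$.

Let $q\ge1$ be an integer with $28K\kappa q\le p\le1$. Let $W^0=X$ be fixed, with $\|X_g\|\le\rho_g$ for all blocks. Superscripts index rounds. In round $t=0,\dots,q-1$, set
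\[
\ell_g^t:=q\|W_g^t\|/\rho_g,\qquad \pi_\omega^t:=K\kappa\max\{1,\ \max_{g\ni\omega}\ell_g^t\}.
\]
Call $g$ \emph{exhausted} in round $t$ if $\sum_{s\le t}\ell_g^s>9q$. Visit the locations in a fixed order, and skip those in exhausted blocks. Further locations may be skipped by any rule that depends only on the past.

At a location that is not skipped, draw $\chi\in\{0,1\}$ with conditional mean $\pi_\omega^t$, and set
\[
Y_\omega^t:=\chi W_\omega^t/\pi_\omega^t,\qquad \xi_\omega^t:=Y_\omega^t-W_\omega^t,\qquad D_\omega^t:=0 .
\]
At a skipped location, set $Y_\omega^t=\xi_\omega^t=0$ and $D_\omega^t=W_\omega^t$. End the round with $W^{t+1}:=-\cR\xi^t$.

Let $Y,S,D$ be the sums of $Y^t,\xi^t,D^t$ over the rounds. Since $W^t=Y^t-\xi^t+D^t$, telescoping gives
\begin{equation}\label{eq:tele}
X=Y-(S-\cR S)+D+W^q .
\end{equation}
The $\xi^t_\omega$ are martingale differences. Denote their conditional variances by $v_\omega^t$, and put $\widehat W:=\sum_{t<q}|W^t|$.

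\begin{lemma}\label{lem:golf}
The draws can be realized so that $Y$ vanishes outside the Bernoulli set $\Omega$. Moreover:
\begin{enumerate}
\item[(i)] Always, $|Y_\omega^t|,|\xi_\omega^t|\le\rho_0/(K\kappa q)$, $v_\omega^t\le(W_\omega^t)^2/(K\kappa)$, and $\sum_t\sum_{\omega\in g}v_\omega^t\le9\rho_g^2/(K\kappa q)$.
\item[(ii)] $\EE\|W_g^t\|^2\le K^{-t}\rho_g^2$ and $\EE\|W^t\|_F^2\le K^{-t}\|X\|_F^2$.
\item[(iii)] Let $\mathcal E_g$ be the event that $g$ is ever exhausted. Outside $\mathcal E_g$ we have $\|\widehat W_g\|\le9\rho_g$. Also,
\[
\PP(\mathcal E_g)\le e^{-q},\qquad \sum_g\EE\big[\|\widehat W_g\|^2\mathbf 1_{\mathcal E_g}\big]\le Ce^{-q}\|X\|_F^2 .
\]
\end{enumerate}
\end{lemma}
\begin{proof}
The rates of all draws made at one location sum to at most $K\kappa(q+3\cdot9q)\le p$. In particular, each rate used is a probability. Write $\Omega=\{\omega:\theta_\omega\le p\}$ with independent uniform $\theta_\omega\in[0,1]$. Keep a threshold $s_\omega$, initially zero. While all draws at $\omega$ have been $0$, the variable $\theta_\omega$ is uniform on $(s_\omega,1]$ given the past draws. To draw with mean $\pi$, raise $s_\omega$ by $\pi(1-s_\omega)$, and return $1$ if $\theta_\omega$ is at most the new threshold. After the first $1$, use fresh coins. The threshold never exceeds $p$, so a $1$ occurs only when $\omega\in\Omega$. Runs for different $X$ may share the same $\theta_\omega$.

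(i) We have $|Y^t_\omega|,|\xi_\omega^t|\le|W_\omega^t|/\pi_\omega^t$ and $v_\omega^t\le(W_\omega^t)^2/\pi_\omega^t$. These give the first two claims, and also
\begin{equation}\label{eq:var}
\sum_{\omega\in g}v_\omega^t\le\frac{\rho_g^2}{K\kappa q^2}\min\{\ell_g^t,(\ell_g^t)^2\}.
\end{equation}
The third claim follows by summing over the rounds in which $g$ is not exhausted.

(ii) Orthogonality of martingale differences and \eqref{eq:hyp} give $\EE\|W_g^{t+1}\|^2\le K^{-1}\sum_{g'}\Theta_{gg'}\EE\|W_{g'}^t\|^2$. Use the row sums of $\Theta$ for the first claim and its column sums for the second.

(iii) Work within one partition, of radius $\rho$. Let $\phi(x):=\log\cosh x$ and $\phi_g^t:=\phi(\ell_g^t)$. For $x\ge0$,
\[
0.4\min\{x,x^2\}\le\phi(x)\le\min\{x,x^2\},\qquad x\le\phi(x)+1 .
\]
Condition on the start of round $t$, and write $\EE_t$ for this expectation. Apply Lemma \ref{lem:cosh} to the vectors $(q/\rho)\xi_\omega^t(\cR J_\omega)_g$. By (i) and \eqref{eq:hyp}, their norms are at most $1/K$. By \eqref{eq:hyp} and \eqref{eq:var}, their conditional variances sum to at most $\frac12(\Theta\phi^t)_g$. Hence
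\[
\EE_t\exp(\phi_g^{t+1})\le\exp\big(\tfrac12(\Theta\phi^t)_g\big).
\]
By H\"older's inequality, every vector $y\ge0$ with $\|y\|_1\le1$ satisfies
\[
\EE_t\exp\ip{y}{\phi^{t+1}}\le\exp\ip{\tfrac12\Theta^\top y}{\phi^t}.
\]
Apply this backwards in time with $y^{q-1}=\frac12\mathbf e_g$ and $y^t=\frac12\mathbf e_g+\frac12\Theta^\top y^{t+1}$. All these vectors have $\ell_1$-norm at most one. For $\Phi_g:=\sum_{t<q}\phi_g^t$ we obtain
\[
\EE e^{\Phi_g/2}\le e^{\psi_g},\qquad \psi:=\tfrac12\sum_{j=0}^{q-1}(\Theta/2)^j\phi^0 .
\]
The row sums of $\Theta$ give $\psi_g\le q$. Its column sums give $\sum_g\psi_g\le\sum_g\phi^0_g\le q^2\|X\|_F^2/\rho^2$.

Let $I_g:=\sum_{t<q}\ell_g^t\le\Phi_g+q$. Then $\|\widehat W_g\|\le\rho I_g/q$ and $\mathcal E_g=\{I_g>9q\}$, which proves the first claim. On $\mathcal E_g$ we have $\Phi_g>8q$, so $\PP(\mathcal E_g)\le e^{q-4q}$. On the same event,
\[
I_g^2\le Ce^{\Phi_g/4}\le Ce^{-2q}(e^{\Phi_g/2}-1).
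\]
Thus $\EE[I_g^2\mathbf 1_{\mathcal E_g}]\le Ce^{-2q}(e^{\psi_g}-1)\le Ce^{-q}\psi_g$. Multiply by $\rho^2/q^2$, and sum over the blocks and the partitions.
\end{proof}

The next lemma controls the spectral norm without a dimensional factor.

\begin{lemma}\label{lem:barrier}
Let $q\ge1$ and $\lambda:=160q$. Let $x_s$ be finitely many real martingale differences with $|x_s|\le1/\lambda$ and conditional variances $v_s$. Fix vectors $y_s\in\mathbb R^{n_1}\times\{0\}$ and $z_s\in\{0\}\times\mathbb R^{n_2}$, and put
\[
\Sigma_s:=\lambda\sum_{j\le s}v_j(y_jy_j^\top+z_jz_j^\top),\qquad
B_s:=I+\Sigma_s-\sum_{j\le s}x_j(y_jz_j^\top+z_jy_j^\top).
\]
Suppose that $x_s=0$ unless $B_{s-1}\succ0$, $y_s^\top B_{s-1}^{-1}y_s\le2$ and $z_s^\top B_{s-1}^{-1}z_s\le2$. Then every $B_s$ is positive definite. Let $\Sigma$ be the last $\Sigma_s$. For each fixed $w$ in either of the two coordinate subspaces with $\|w\|\le1$,
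\[
\PP\big(\max_sw^\top B_s^{-1}w>2\big)\le\min\Big\{e^{-q},\ \frac{q}{e^q-1}\EE\,w^\top\Sigma w\Big\}.
\]
\end{lemma}
\begin{proof}
If one of the three conditions fails at step $s$, then $x_s=v_s=0$ and nothing changes. Otherwise, put
\[
R:=B_{s-1}^{-1},\qquad J:=[\,y_s\ z_s\,],\qquad \Gamma:=J^\top RJ,\qquad \Delta:=\begin{pmatrix}\lambda v_s&-x_s\\-x_s&\lambda v_s\end{pmatrix}.
\]
Then $B_s=B_{s-1}+J\Delta J^\top$, with $\|\Gamma\|\le\tr\Gamma\le4$ and $\|\Delta\|\le2/\lambda$. Since $\|\Gamma\|\|\Delta\|\le1/2$, we have $B_s\succ0$ and
\[
B_s^{-1}=R-RJ\Delta(I+\Gamma\Delta)^{-1}J^\top R .
\]

Let $\gamma_s:=w^\top B_s^{-1}w$, and suppose $\gamma_{s-1}\le2$. The vector $k:=J^\top Rw$ has $\|k\|^2\le\|\Gamma\|\gamma_{s-1}\le8$. The increment $\zeta:=\gamma_s-\gamma_{s-1}$ satisfies
\[
|\zeta|\le2\|\Delta\|\|k\|^2\le1/q,\qquad \zeta\le-k^\top\Delta k+8\|\Delta\|^2\|k\|^2 .
\]
Also $\EE_{s-1}\Delta=\lambda v_sI$ and $\EE_{s-1}\|\Delta\|^2\le2\lambda^2v_s^2+2v_s\le4v_s$. Using $e^x\le1+x+x^2$ for $|x|\le1$, we get
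\[
\EE_{s-1}e^{q\zeta}\le1+qv_s\|k\|^2(-\lambda+32+128q)\le1 .
\]

Let $\tau$ be the first time that $\gamma_s>2$, or the last step if there is none. Let $\pi$ be the probability in the statement. We have shown that $\EE e^{q(\gamma_\tau-\gamma_0)}\le1$. Since $\gamma_0\le1$, this gives $\pi\le e^{-q}$.

Finally, $B_s^{-1}\succeq2I-B_s$ and $w^\top y_jz_j^\top w=0$ for all $j$. Hence $\gamma_\tau-\gamma_0\ge-w^\top\Sigma w$. Using $e^x\ge1+x$ on the event that $\gamma_s$ never exceeds $2$ gives $1\ge e^q\pi+(1-\pi)-q\,\EE w^\top\Sigma w$, which is the second bound.
\end{proof}

\subsection{Proof of Lemma \ref{lem:key}}\label{app:key}
Put $\bar a_1:=\bar n/n_1$, $\bar a_2:=\bar n/n_2$ and $\kappa:=2\mu_0r\bar n/N$. Then
\[
a_1\bar a_2=\bar a_1a_2=\sqrt{a_1a_2\bar a_1\bar a_2}=\kappa/2 .
\]
The diagonals of $P_\cU,P_\cV,\bar P_1,\bar P_2$ are bounded by $a_1,a_2,\bar a_1,\bar a_2$, respectively. Use the partitions into singletons, rows and columns, with radii $\sqrt{a_1a_2}$, $\sqrt{a_1}$ and $\sqrt{a_2}$. Take
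\[
\cR Z:=\cP_\cT(\bar P_1Z\bar P_2)=P_\cU Z(\bar P_2-P_\cV)+\bar P_1ZP_\cV .
\]

\emph{Verification of \eqref{eq:hyp}.} The operator $\cR$ is an orthogonal projection. Its diagonal entries in the basis $(J_\omega)$ are at most $\kappa$. For singletons we may therefore take $\Theta_{\omega\omega'}=\cR_{\omega\omega'}^2/\kappa$, and we have $|\cR_{\omega\omega'}|\le\kappa$.

Row $i$ of $\cR J_{(i',j)}$ is a sum of two orthogonal vectors. Its squared norm is at most
\[
\bar a_2(P_\cU)_{ii'}^2+a_2(\bar P_1)_{ii'}^2=:\kappa\Theta_{ii'} .
\]
This $\Theta$ is symmetric, with row sums at most $(\bar a_2a_1+a_2\bar a_1)/\kappa=1$. Since $P_\cU\preceq\bar P_1$, we have $(P_\cU)_{ii'}^2\le a_1\bar a_1$, and also $(\bar P_1)_{ii'}^2\le\bar a_1^2$. Thus $a_2\kappa\Theta_{ii'}\le\kappa^2/2$, which gives the second condition in \eqref{eq:hyp}. Columns are handled symmetrically. Taking $C_0\ge56K$ ensures that $28K\kappa q\le p$.

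\emph{The skipping rule.} Let $y_i:=(\bar P_1\mathbf e_i/\sqrt{\bar a_1},0)$ and $z_j:=(0,\bar P_2\mathbf e_j/\sqrt{\bar a_2})$. These vectors have norm at most one, with $\sum_iy_iy_i^\top\preceq I/\bar a_1$ and $\sum_jz_jz_j^\top\preceq I/\bar a_2$. At the visit to $\omega=(i,j)$ in round $t$, update the matrix $B$ of Lemma \ref{lem:barrier} using $y_i$, $z_j$ and
\[
x:=8\sqrt{\bar a_1\bar a_2}\,\xi_\omega^t .
\]
Declare row $i$ \emph{closed} from the first time that $y_i^\top B^{-1}y_i>2$, and treat columns in the same way. Skip all locations in closed rows and columns. By Lemma \ref{lem:golf}(i), $|x|\le4/(Kq)\le1/(160q)$, so Lemma \ref{lem:barrier} applies.

\emph{Parts (i) and (ii).} Lemma \ref{lem:golf} gives the support of $Y$, and $\|Y\|_\infty\le\sqrt{a_1a_2}/(K\kappa)\le\sqrt N/\bar n$. The matrix $\Sigma$ is block diagonal. By Lemma \ref{lem:golf}(i), its first block has norm at most
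\[
160q\cdot64\,\bar a_1\bar a_2\cdot\frac{9a_1}{K\kappa q}\cdot\frac1{\bar a_1}=\frac{46080}{K}\le1,
\]
and the same holds for the second block. With $\bar S:=\bar P_1S\bar P_2$, positivity of the final $B$ gives
\[
8\begin{pmatrix}0&\bar S\\ \bar S^\top&0\end{pmatrix}\prec I+\Sigma\preceq2I .
\]
Hence $\|\bar S\|\le1/4$. Set $W:=D+W^q$. By \eqref{eq:tele}, $\bar P_1(X-Y-W)\bar P_2=-\cP_{\cT^\perp}\bar S$, which proves (ii).

\emph{Part (iii).} A location is skipped only if one of its three blocks is exhausted, or its row or column is closed. This has probability at most $5e^{-q}$. Let $V^t$ have entries $(\EE(W_\omega^t)^2)^{1/2}$. By the Cauchy--Schwarz inequality, entrywise,
\[
\EE|W|\le(5e^{-q})^{1/2}\sum_{t<q}V^t+V^q .
\]
Lemma \ref{lem:golf}(ii) says that $V^t\in K^{-t/2}\cB$. The set $\cB$ is convex and is preserved when entries shrink in absolute value. Hence $\EE|W|\in Ce^{-q/2}\cB$.

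For the Frobenius norm, $|D|\le\widehat W$ and Lemma \ref{lem:golf}(iii) give
\[
\|D\|_F^2\le\sum_g\|\widehat W_g\|^2\mathbf 1_{\mathcal E_g}+81a_1\#\{\text{closed rows}\}+81a_2\#\{\text{closed columns}\}.
\]
The sum $\sum_iy_i^\top\Sigma y_i$ is at most $1/\bar a_1$ times the trace of the first block of $\Sigma$. It is therefore at most $Cq\bar a_2\sum_{t,\omega}v_\omega^t$. By Lemma \ref{lem:golf}(i) and (ii), $\EE\sum_{t,\omega}v_\omega^t\le\|X\|_F^2/\kappa$. The second bound in Lemma \ref{lem:barrier} now gives
\[
a_1\EE\#\{\text{closed rows}\}\le Cq^2e^{-q}\|X\|_F^2,
\]
and likewise for columns. Together with Lemma \ref{lem:golf}(ii) and (iii), this yields $\EE\|W\|_F^2\le Cq^2e^{-q}\|X\|_F^2$. Part (iii) follows for $C_0$ large enough. \qed

\subsection{Proof of Theorem \ref{thm:local}}\label{app:local}
Let $\alpha:=\hat\mu\dim\cT/N\le1$. If $\alpha=0$, then $\cT\subseteq\cQ$ and Theorem \ref{thm:main}(a) applies. Otherwise put
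\[
\gamma:=\max\{\|\cP E\|_\infty,\ \alpha/n_1\},\qquad \kappa:=\max\{\alpha,\ \gamma,\ n_1\gamma^2\}.
\]
Then $N\kappa\le(2\hat\mu+\hat\nu)rn_1+\sqrt{\hat\nu rN}$. The hypothesis on $m$ therefore allows $q=\lceil C\log(n_1/\delta)\rceil$ rounds.

Take $\cR=\cP\cP_\cT\cP$. Use only the singleton partition, with radius $\gamma$, and no additional skipping. Since $0\preceq\cR^2\preceq\cR$ and $\cR_{\omega\omega}\le\alpha$, condition \eqref{eq:hyp} holds with $\Theta_{\omega\omega'}=\cR_{\omega\omega'}^2/\kappa$.

For a unit vector $x$,
\[
\sum_\omega\|x^\top\cP J_\omega\|^2=\sum_j\|\cP(x\mathbf e_j^\top)\|_F^2\le n_2,
\]
and the transposed sum is at most $n_1$. By Lemma \ref{lem:golf}(i), the martingale $\cP S=\sum_{t,\omega}\xi_\omega^t\cP J_\omega$ satisfies Lemma \ref{lem:known}(a) with $R=1/(Kq)$ and $v=9/(Kq)$. Combine this with Lemma \ref{lem:golf}(ii), (iii) and Markov's inequality. Except with probability $(2n_1+N+4N^2)e^{-q}$, we obtain
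\[
\|\cP S\|\le1/4,\qquad D=0,\qquad \|W^q\|_F\le\gamma/(2\sqrt N).
\]

For $H\in\cQ^\perp$ we have $\ip{S-\cR S}{H}=\ip{\cP S}{\cP_{\cT^\perp}H}$. If $H$ also vanishes on $\Omega$, then \eqref{eq:tele} gives
\[
|\ip XH|\le\tfrac14\Lambda(H)+\tfrac12\gamma\|H\|_\infty .
\]
With probability at least $1-\delta/2$, this holds simultaneously for the $N+1$ targets $X=\gamma J_\omega$ and $X=\cP E$. The first $N$ targets give $\gamma\|H\|_\infty\le\Lambda(H)/2$, so $\Lambda(H)>0$ unless $H=0$. The last target then gives $|\ip EH|\le\Lambda(H)/2$. This proves \eqref{eq:opt}. \qed

\subsection{Proof of Theorem \ref{thm:generic}}\label{app:generic}
Let $\cK$ be the closed convex cone of matrices $H$ that vanish on $\Omega$ and satisfy $\ip EH+\Lambda(H)\le0$. By \eqref{eq:opt}, failure requires $\cK\cap\cQ^\perp\ne\{0\}$. For an independent standard Gaussian matrix $G$, put
\[
\Psi:=\sup\{\ip GH:H\in\cK,\ \|H\|_F\le1\},\qquad s:=\EE_G\Psi^2 .
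\]

\emph{Reduction to $s$.} Fix $\Omega$. If $\cK=\{0\}$, there is no failure. Otherwise $s\ge1/2$. If in addition $s\le(h+1)/16$, then $h\ge7$. Lemma \ref{lem:known}(b) with $w\le\sqrt s$ then bounds the failure probability by $e^{-(h+1)/8}\le8/(h+1)$. Consequently,
\begin{equation}\label{eq:cond}
\PP(\text{failure}\mid\Omega)\le\frac{16s}{h+1}\ \text{ always},\qquad
\PP(\text{failure}\mid\Omega)\le e^{-(h+1)/8}\ \text{ if } s\le\frac{h+1}{16}.
\end{equation}

\emph{Bounding $s$.} We use Lemma \ref{lem:key} with $\bar P_1=I$, $\bar P_2=I$ and $\bar n=n_1$. Let $q$ be an integer that it permits, and set $\tau:=8\sqrt{qn_1}$.

Consider an entry, a row or a column $g$, with its radius $\rho_g$ from $\cB$. The mean of $\|(\cP_\cT G)_g\|^2$ is at most $a_1+a_2$, $n_2a_1+r$ or $n_1a_2+r$, respectively. In each case it is at most $2n_1\rho_g^2$. By Jensen's inequality, a centered Gaussian vector $z$ with $\EE\|z\|^2\le v$ satisfies $\EE e^{\|z\|^2/(4v)}\le\sqrt2$. Hence
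\[
\PP\big(\|(\cP_\cT G)_g\|>\tau\rho_g\big)\le\sqrt2e^{-8q}.
\]
Obtain $G'\in\tau\cB$ from $\cP_\cT G$ by setting all such blocks to zero. The Cauchy--Schwarz inequality, applied to each entry, gives $\EE\|\cP_\cT G-G'\|_F^2\le Crn_1e^{-4q}$. The matrix $X:=(G'/\tau-E)/2$ lies in $\cB$, and $\EE\|X\|_F^2\le r$.

Let $b:=\sqrt{n_2/n_1}$. For $x\in[0,1]^N$, define
\[
f_G(x):=\min\big\{\|X-Y-Z\|_F:\ |Y_\omega|\le bx_\omega\ \forall\omega,\ \ Z\in\cT^\perp,\ \|Z\|\le\tfrac14\big\}.
\]
This function is convex. It is $b$-Lipschitz, as one sees by clipping $Y$ to a new box. The same two properties hold for $F(x):=(\EE_Gf_G(x)^2)^{1/2}$. We evaluate both functions at the indicator vector of $\Omega$. Lemma \ref{lem:key}, applied for each $G$, gives $\EE F^2\le\eta^2r$.

For $H\in\cK$ with $\|H\|_F\le1$,
\begin{align*}
\ip GH&=\ip{G}{\cP_{\cT^\perp}H}+\ip{\cP_\cT G-G'}{H}+2\tau\ip XH+\tau\ip EH\\
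&\le(\|G\|-\tau/2)\Lambda(H)+\|\cP_\cT G-G'\|_F+2\tau f_G .
\end{align*}
By Lemma \ref{lem:known}(c), the event $\|G\|>\tau/2$ has probability at most $e^{-2qn_1}$. On it we use $\Psi\le\|G\|_F$, which contributes at most $\sqrt3Ne^{-qn_1}\le Ce^{-q}$ to $s$. Therefore
\begin{equation}\label{eq:s}
\sqrt s\le2\tau F+C\sqrt{rn_1}\,e^{-q/2},\qquad \EE s\le Crn_1e^{-q/4}.
\end{equation}

\emph{The two probability bounds.} Let $q_0:=\lceil C_1L\rceil$ with $C_1$ a large constant. The hypothesis on $m$ permits $q_0$. The largest permitted $q$ has order $m/(\mu_0rn_1)$. For that $q$, \eqref{eq:cond} and \eqref{eq:s} bound the failure probability by $e^{-q/8}$.

Next take $q=q_0$. Then \eqref{eq:s} and $\EE F\le\eta\sqrt r$ give $\sqrt s\le\sqrt{h+1}/8+2\tau(F-\EE F)$. Since $\tau^2b^2=64q_0n_2$, Lemma \ref{lem:known}(d) gives
\[
\PP\big(s>(h+1)/16\big)\le\exp\big(-ch/(n_2L)\big).
\]
By \eqref{eq:cond}, the failure probability is at most $2\exp(-ch/(n_2L))$. Take the better of the two bounds and double it for uniform sampling. \qed

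\subsection{Proof of Theorem \ref{thm:lower}}\label{app:lower}
Split the rows into $\bar n$ equal groups, and choose $r$ disjoint column groups of size $n_2/(\mu r)$. A \emph{cell} is the product of a row group and a column group. There are $r\bar n$ cells, each with $s:=N/(\mu r\bar n)\le N/4$ locations.

Let $v_1,\dots,v_r$ be the normalized indicators of the column groups. Let $u_1,\dots,u_r$ be normalized indicators of disjoint sets, each a union of $\bar n/(\mu r)$ row groups. Then $M_0:=\sum_ku_kv_k^\top$ has coherence $\mu$. Choose $d$ cells, with indicator matrices $F_1,\dots,F_d$, and consider
\[
M_t:=M_0+\sum_lt_lF_l,\qquad t\in[-\varepsilon,\varepsilon]^d .
\]
For small $\varepsilon$, each $M_t$ has rank $r$, row space $\operatorname{span}(v_1,\dots,v_r)$ and coherence at most $2\mu$. Every $F_l$ lies in its tangent space.

Let $Z$ count the chosen cells that $\Omega$ misses. A given cell is missed with probability
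\[
\vartheta=\prod_{i=0}^{s-1}\Big(1-\frac m{N-i}\Big)\ge(1-2m/N)^s\ge\exp\Big(-\frac{4m}{\mu r\bar n}\Big).
\]
The same product with $2s$ factors shows that two given cells are both missed with probability at most $\vartheta^2$. Thus $\lambda:=\EE Z=d\vartheta$ and $\operatorname{Var}Z\le\lambda$.

Draw $t$ uniformly from the cube. Fix $\Omega$, the constraint matrices and the estimator's randomness. The data are then an affine function of $t$. If this function has a nonzero kernel, the estimator is correct for at most one point on each line parallel to a kernel vector. It therefore fails for almost every $t$. It remains to bound from below the probability of a nonzero kernel, since some $t$ is at least as hard as the average.

(a) Impose the constraints $X-M_0\in\operatorname{span}(F_1,\dots,F_d)$. Then $\cQ^\perp\subseteq\cT$, so the uncovered dimension is $d$. The space $\bar\cU$ consists of vectors constant on the row groups and contains the indicator of one group, while $\bar\cV=\cV$. So the effective size is $\bar n$. The kernel is nonzero when $Z\ge1$. The hypothesis gives $\lambda\ge2\delta$, and hence
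\[
\PP(Z\ge1)\ge\frac{\lambda^2}{\EE Z^2}\ge\frac{\lambda}{1+\lambda}\ge\delta .
\]
For $d=1$, choose a cell on which $M_0$ vanishes; one exists because $\mu r\ge2$. Then $\nu_{\cQ^\perp}=0$ at $t=0$. By continuity, it is uniformly small when $\varepsilon$ is small.

(b) Use the construction with $\bar n=n_1$ and all $d=rn_1$ cells. The kernel is nonzero when $Z>h$. The hypothesis gives $\lambda\ge8(h+1)$, so Chebyshev's inequality gives $\PP(Z\le h)\le4/\lambda\le1/2$. \qed

\end{document}
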